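\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{lmodern,microtype,mathtools,amssymb,amsthm,enumitem,parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\Was}{\mathcal{W}}
\newcommand{\divm}{\operatorname{div}_{\mathsf m}}

\title{Convergence rates for generative drifting flows:\\
short proofs by comparison and contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
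\maketitle

\begin{abstract}
Drifting models transport a distribution toward the data during training and
then sample in one step. St\'ephanovitch and Aamari proved that the idealized
dynamics is slow at a fixed bandwidth, and that averaging over a continuum of
bandwidths makes it converge exponentially near the uniform and Gaussian laws.
This paper gives short proofs of both statements. We write the averaged flow as
a damped transport equation for the log-density and show that its forcing term
is a contraction. One stability inequality then gives global existence,
exponential decay, and uniqueness, directly at the regularity of the target.
The Gaussian and Laplace lower bounds follow together from one comparison in
Wasserstein distance.
\end{abstract}

\section{Introduction}

A drifting model~\cite{deng} is a generator trained by repeatedly moving its
own samples toward the data. Each move is computed by comparing the generated
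and target distributions through a smoothing kernel. With unlimited data and
exact optimization, training becomes a nonlinear continuity equation, and the
time this equation needs to approach the target is a basic measure of the
efficiency of the method.

St\'ephanovitch and Aamari~\cite{SA} showed that this time is governed by the
range of scales present in the kernel. Their main result may be summarized as
follows.

\begin{theorem}[Informal, \cite{SA}]\label{thm:informal}
With one Gaussian or Laplace bandwidth, the worst-case error over a H\"older
ball of targets decays no faster than a power of $\log t$ or of $t$,
respectively. With the multihead field, which averages over all bandwidths
below a given one, the error decays exponentially for targets close to the
reference law.
\end{theorem}

For the linearized equations, both assertions take a few lines of Fourier
analysis. The nonlinear proof of the second occupies twenty lemmas and
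propositions in~\cite[Appendix~D]{SA}, largely because decay, existence, and
uniqueness are each proved in a different norm. We are thus led to ask:
\begin{quote}
\emph{Can a single estimate construct the multihead flow, show that it is
unique, and give its rate of convergence?}
\end{quote}
We show that it can, and we also shorten the proof of the lower bounds. The
precise forms of Theorem~\ref{thm:informal} are
Propositions~\ref{prop:gauss}--\ref{prop:laplace} and
Theorems~\ref{thm:torus}--\ref{thm:ou}, numbered as in~\cite{SA}. We prove all
four, with the same norms, rates, and uniqueness class.

\subsection{The drifting algorithm and its population limit}

\subsubsection{The population version}

A drifting step attracts each generated point to a kernel-weighted mean of the
data and repels it from the corresponding mean of the generated points. Given a
positive even kernel $j$, set $J(x)=j(x)$ and $K(x)=-xj(x)$, both periodized
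when the state space is the torus. The displacement from $x$ to the local mean
of a law $\mu$ is
\[
    B[\mu](x):=\frac{K*\mu(x)}{J*\mu(x)}.
\]
For a target $\rho^\star$, the limit of infinite data and small steps is
formally
\begin{equation}\label{eq:fixed}
    \partial_tq_t+\nabla\cdot\bigl(q_t(B[\rho^\star]-B[q_t])\bigr)=0.
\end{equation}

\subsubsection{Notation}

The torus $\T^d=(\R/2\pi\mathbb Z)^d$ carries normalized Lebesgue measure,
denoted by $\dd x$ or by its density $1$. Fourier coefficients are
$\widehat\mu(m)=\int e^{-im\cdot x}\,\dd\mu$, and $\mathbf e_1$ is the first
coordinate vector. We write $\gamma$ for the standard Gaussian law on $\R^d$,
$\Was_p$ for the Wasserstein distances, $\KL$ for relative entropy, and
$\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The H\"older norms $C^{k,\alpha}$
include the supremum norms of all derivatives of order at most $k$. For
$\beta>0$, let $\mathcal C^\beta=C^{k,\beta-k}$, where $k$ is the largest
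integer strictly below $\beta$, and let $\mathcal C^\beta_C$ be its closed ball
of radius $C$.

\subsection{Contributions and paper organization}

\subsubsection{Main results}

The statements are due to~\cite{SA}, apart from the small additions in
Remark~\ref{rem:extra}. Our contribution is the proofs, which rest on three
observations.

\paragraph{The smoothed log-density can be estimated from its formula.}
Let $P_s$ be the heat or Ornstein-Uhlenbeck semigroup. The difference
$\log P_se^f-P_sf$ is the logarithm of a Gaussian average of exponentials of
centered increments of $f$. These increments lie in the Banach algebra
$W^{k,\infty}$ even if $f$ is unbounded, so the product inequality gives all
the smoothing estimates we need (Lemma~\ref{lem:hopf}). This replaces the
tilted covariance bounds, the Duhamel expansions in the scale variable, and the
parabolic regularity estimates of~\cite{SA}.

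\paragraph{One inequality gives existence, decay, and uniqueness.}
The Picard map of the equation preserves, for all time, a small ball defined by
three derivatives. We estimate differences of its values with two derivatives
(Proposition~\ref{prop:stab}). For two curves in the ball, this estimate is a
contraction. For the solution and the stationary target, it is the decay bound.
For the solution and a competitor, it is uniqueness. The proof needs no local
smooth theory, continuation criterion, first-exit argument, approximation of
the target, or compactness.

\paragraph{One comparison gives both lower bounds.}
For a rapidly oscillating law, the fixed-bandwidth field is at most a small
multiple of the $\Was_1$ distance to the uniform law. Gronwall's lemma then
treats the two kernels at once, with no bound on the density
(Lemma~\ref{lem:slow}).

\subsubsection{Related work}

Drifting is due to Deng et al.~\cite{deng}. Its Gaussian version is a
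difference of smoothed scores~\cite{lai,turan}, and Turan et al.~\cite{turan}
found the slow high-frequency modes of the linearized equation.
Balasubramanian~\cite{bala} treats systems of finitely many particles.

The closest work is~\cite{SA}, which contains the only earlier proof of
Theorem~\ref{thm:informal} known to us. We use none of its results, but we keep
several of its ideas. For the lower bounds, these are the sinusoidal targets,
the preservation of their symmetries, and the sum of damping rates over
harmonics. For the multihead flow, they are the strict contraction of $P_S$ on
gradients, the integrable cost $s^{-1/2}$ of one derivative, and the removal of
the generator by integration in the scale variable. That last step relies on
the Hopf--Cole transformation~\cite{hopf,cole}. It is applied in~\cite{SA} to
the score through Duhamel's formula, whereas we integrate the scalar identity
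directly.

Bounding an iteration in a strong norm and contracting it in a weaker one is a
classical method for hyperbolic equations~\cite{kato,majda}, used in~\cite{SA}
to construct smooth solutions for short times. Here the damping lets it run on
the whole half-line. Our uniqueness step is a weak--strong argument of the
usual kind, in which the additional derivative falls on the more regular
solution. The construction of the fixed-bandwidth flow is
Dobrushin's~\cite{dobrushin}.

Finally, the multihead flow resembles the Wasserstein gradient flow of the
Coulomb discrepancy, whose velocity also gains one derivative and whose density
relaxes along characteristics. Exponential convergence of that flow is proved
by Boufad\`ene and Vialard~\cite{BV} and by Chizat et al.~\cite{CCCF}. Bounds
on the Hessian of $\log P_se^f$ for log-Lipschitz perturbations, related to
Lemma~\ref{lem:hopf}, appear in work on transport maps; see Brigati and
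Pedrotti~\cite{BP}.

\paragraph{Organization.}
Section~\ref{sec:slow} states the lower bounds and Section~\ref{sec:fast} the
convergence theorems, each with the intuition for its proof.
Appendices~\ref{app:slow} and~\ref{app:fast} contain the complete proofs and can
be read independently.

\section{Slow convergence at a fixed bandwidth on the torus}\label{sec:slow}

For a bounded potential $a$ on $\T^d$, let $\rho_a^\star=e^a/\int e^a\,\dd x$,
and let $q^a_t$ solve~\eqref{eq:fixed} with this target and $q_0^a=1$. We
normalize $j$ so that $\int J\,\dd x=1$. For both kernels below, $J$ and $K$
are Lipschitz and $\min J>0$. The solution is then global and unique, as
recalled in Appendix~\ref{app:wp}.

\subsection{Gaussian smoothing}

For $j(x)\propto e^{-|x|^2/(2\sigma^2)}$ we have
$B[\mu]=\sigma^2\nabla\log(e^{\sigma^2\Delta/2}\mu)$ and
\begin{equation}\label{eq:Kgauss}
    \widehat K(m)=i\sigma^2m\,e^{-\sigma^2|m|^2/2}.
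\end{equation}

\begin{proposition}[A logarithmic lower bound]\label{prop:gauss}
For all $\beta,\sigma,C>0$ there is $c>0$ such that, for $t\ge2$,
\[
    \sup_{a\in\mathcal C^\beta_C(\T^d)}\KL(q^a_t\mid\rho^\star_a)
       \ge c(\log t)^{-\beta},
    \qquad
    \sup_{a\in\mathcal C^\beta_C(\T^d)}\Was_2(q^a_t,\rho^\star_a)
       \ge c(\log t)^{-(\beta+1)/2}.
\]
\end{proposition}

\subsection{Laplace smoothing}

For $j(x)\propto e^{-|x|/\tau}$ we have
$\widehat J(m)=(1+\tau^2|m|^2)^{-(d+1)/2}$ and
\begin{equation}\label{eq:Klaplace}
    \widehat K(m)=i(d+1)\tau^2m\,(1+\tau^2|m|^2)^{-(d+3)/2}.
\end{equation}

\begin{proposition}[A polynomial lower bound]\label{prop:laplace}
For all $\beta,\tau,C>0$ there is $c>0$ such that, for $t\ge0$,
\[
    \sup_{a\in\mathcal C^\beta_C(\T^d)}\KL(q^a_t\mid\rho^\star_a)
       \ge c\Bigl(1+\frac t{\tau^{d+1}}\Bigr)^{-\frac{2\beta}{d+1}},
    \qquad
    \sup_{a\in\mathcal C^\beta_C(\T^d)}\Was_2(q^a_t,\rho^\star_a)
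       \ge c\Bigl(1+\frac t{\tau^{d+1}}\Bigr)^{-\frac{\beta+1}{d+1}}.
\]
\end{proposition}

\subsection{Fourier intuition}

Linearized at the uniform law, equation~\eqref{eq:fixed} damps the mode
$e^{inx_1}$ at rate $n|\widehat K(n\mathbf e_1)|$. The nonlinearity couples this
mode only to its harmonics, whose rates add up to
\begin{equation}\label{eq:omega}
    \omega(n):=\sum_{\ell\in\mathbb Z\setminus\{0\}}
       |\ell n|\,|\widehat K(\ell n\mathbf e_1)|.
\end{equation}
An oscillation of frequency $n$ and amplitude $n^{-\beta}$ should therefore
remain unmatched until a time of order $1/\omega(n)$.
Appendix~\ref{app:slow} proves this for the nonlinear flow and deduces both
propositions.

\section{Multihead drifting converges exponentially}\label{sec:fast}

\subsection{The multihead population field}

We consider two models, each with a reference law $\mm$ and a semigroup
$P_s=e^{sL}$. The \emph{heat model} has state space $\T^d$, $\mm=\dd x$, and
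$L=\Delta$. The \emph{Ornstein-Uhlenbeck (OU) model} has state space $\R^d$,
$\mm=\gamma$, and $L=\Delta-x\cdot\nabla$. Fix a largest scale $S>0$ and a
target probability measure $\rho^\star=e^a\mm$. Writing
$\rho_t=e^{h_t}\rho^\star$, the multihead flow of~\cite{SA} is
\begin{equation}\label{eq:multi}
    \partial_t\rho_t=\nabla\cdot(\rho_tV_S[h_t]),
    \qquad\rho_0=\mm,
    \qquad
    V_S[h]:=\frac1S\int_0^S\nabla\log\frac{P_se^{h+a}}{P_se^a}\,\dd s.
\end{equation}
We use the solution class of~\cite[Appendix~D.2]{SA}.

\begin{definition}[Global solution]\label{def:sol}
A global solution of~\eqref{eq:multi} is a narrowly continuous curve of
probability measures $\rho_t=e^{h_t}\rho^\star$, $t\ge0$, such that $h_0=-a$,
both $h$ and $\nabla h$ are continuous in $(t,x)$, the norm
$\|\nabla h_t\|_{C^{0,1}}$ is bounded on bounded time intervals, and
\begin{equation}\label{eq:weak}
    \int\varphi\,\dd\rho_t-\int\varphi\,\dd\mm
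    =-\int_0^t\!\int\nabla\varphi\cdot V_S[h_\tau]\,\dd\rho_\tau\,\dd\tau
    \qquad(t\ge0,\ \varphi\in C_c^\infty).
\end{equation}
\end{definition}

\subsection{Intuition: scale averaging produces a damped transport equation}

Let $f=h+a$ be the log-density with respect to $\mm$. The function
$U_s=\log P_se^f$ solves $\partial_sU_s=LU_s+|\nabla U_s|^2$ with $U_0=f$, so
\[
    \int_0^SLU_s\,\dd s=-f+Gf,
    \qquad Gf:=U_S-\int_0^S|\nabla U_s|^2\,\dd s.
\]
Along a particle trajectory, $f$ therefore changes at the rate
$S^{-1}\bigl(-(f-a)+Gf-Ga\bigr)$. The first term is pure damping and comes from
the endpoint $s=0$. The map $G$ equals $P_S$ up to quadratic terms, and $P_S$
strictly contracts derivatives. Hence the damping prevails when $\nabla f$ and
$\nabla a$ are small.

\subsection{Local exponential convergence on the torus}

\begin{theorem}[Heat model]\label{thm:torus}
For every $d\ge1$ and $S>0$ there are $\varepsilon,c,C>0$, depending only on
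$d$ and $S$, with the following property. Suppose that
$\int_{\T^d}e^a\,\dd x=1$ and $\|\nabla a\|_{C^{1,1}}\le\varepsilon$, as is the
case when $\|a\|_{C^{2,1}}\le\varepsilon$. Then~\eqref{eq:multi} has exactly one
global solution, and for all $t\ge0$,
\begin{align}
    \Bigl\|\nabla\log\frac{\dd\rho_t}{\dd\rho^\star}\Bigr\|_{C^{0,1}}
       &\le Ce^{-ct}\|\nabla a\|_{C^{0,1}},\label{eq:score}\\
    \KL(\rho_t\mid\rho^\star)
       &\le Ce^{-2ct}\|\nabla a\|_{C^{0,1}}^2.\label{eq:kl}
\end{align}
\end{theorem}

\subsection{Local exponential convergence on \texorpdfstring{$\R^d$}{Rd}}

\begin{theorem}[Ornstein-Uhlenbeck model]\label{thm:ou}
For every $d\ge1$ and $S>0$ there are $\varepsilon,c,C>0$, depending only on
$d$ and $S$, with the following property. Suppose that
$\int_{\R^d}e^a\,\dd\gamma=1$ and $\|\nabla a\|_{C^{1,1}}\le\varepsilon$.
Then~\eqref{eq:multi} has exactly one global solution, and it
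satisfies~\eqref{eq:score} and~\eqref{eq:kl} for all $t\ge0$.
\end{theorem}

The two theorems are proved together in Appendix~\ref{app:fast}.

\begin{remark}[Constants and regularity]\label{rem:extra}
We obtain $c=(1-\theta)/(2S)$, as in~\cite{SA}. Here $\theta=e^{-S}$ in the OU
model and $\theta=1-\min p_S$ in the heat model, where $p_S$ is the periodic
heat kernel. The proof also shows that $\nabla h_t$ is bounded in $C^{1,1}$
uniformly in time. Since it uses no bound on $a$ itself,
Theorem~\ref{thm:ou} covers targets such as small translates of $\gamma$.
\end{remark}

\section{Conclusion and future directions}

Each half of Theorem~\ref{thm:informal} reduces to one linear integral
inequality. At a fixed bandwidth, the inequality limits how far the flow can
travel from the uniform law. For the multihead field, it expresses that the
damping created by the finest scales exceeds the Lipschitz constant of the
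remaining terms.

The damped transport equation~\eqref{eq:damped} holds without any smallness
assumption, and so may be useful for the question of global convergence raised
in~\cite{SA}. Our argument does not answer that question: it uses smallness both
to make $G$ a contraction and to keep the stretching by the flow below the
damping. It would also be of interest to insert sampling and discretization
errors as source terms in Lemma~\ref{lem:transport}.

\begin{thebibliography}{99}
\small
\bibitem{deng} M.~Deng, H.~Li, T.~Li, Y.~Du, and K.~He.
Generative modeling via drifting. arXiv:2602.04770, 2026.

\bibitem{SA} A.~St\'ephanovitch and E.~Aamari.
Convergence rates for generative drifting flows: fixed-scale obstructions and
multihead acceleration. arXiv:2609.15193, 2026.

\bibitem{lai} C.-H.~Lai, B.~Nguyen, N.~Murata, Y.~Takida, T.~Uesaka,
Y.~Mitsufuji, S.~Ermon, and M.~Tao.
A unified view of score-based and drifting models. arXiv:2603.07514, 2026.

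\bibitem{turan} E.~Turan et al.
Generative drifting is secretly score matching: a spectral and variational
perspective. Preprint, 2026.

\bibitem{bala} K.~Balasubramanian.
Finite-particle convergence rates for conservative and non-conservative
drifting models. arXiv:2605.22795, 2026.

\bibitem{hopf} E.~Hopf.
The partial differential equation $u_t+uu_x=\mu u_{xx}$.
\emph{Comm. Pure Appl. Math.} 3 (1950), 201--230.

\bibitem{cole} J.~D.~Cole.
On a quasi-linear parabolic equation occurring in aerodynamics.
\emph{Quart. Appl. Math.} 9 (1951), 225--236.

\bibitem{kato} T.~Kato.
The Cauchy problem for quasi-linear symmetric hyperbolic systems.
\emph{Arch. Rational Mech. Anal.} 58 (1975), 181--205.

\bibitem{majda} A.~Majda.
\emph{Compressible Fluid Flow and Systems of Conservation Laws in Several Space
Variables}. Springer, 1984.

\bibitem{dobrushin} R.~L.~Dobrushin.
Vlasov equations. \emph{Funct. Anal. Appl.} 13 (1979), 115--123.

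\bibitem{BV} S.~Boufad\`ene and F.-X.~Vialard.
On the global convergence of Wasserstein gradient flow of the Coulomb
discrepancy. arXiv:2312.00800, 2023.

\bibitem{CCCF} L.~Chizat, M.~Colombo, R.~Colombo, and X.~Fern\'andez-Real.
Quantitative convergence of Wasserstein gradient flows of kernel mean
discrepancies. arXiv:2603.01977, 2026.

\bibitem{BP} G.~Brigati and F.~Pedrotti.
Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205, 2024.

\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e.
\emph{Gradient Flows in Metric Spaces and in the Space of Probability
Measures}. Second edition, Birkh\"auser, 2008.
\end{thebibliography}

\appendix

\section{Proof of the lower bounds}\label{app:slow}

\subsection{Well-posedness of the fixed-bandwidth flows}\label{app:wp}

We use the classical method of characteristics: if a velocity field is bounded
and Lipschitz in space, uniformly in time, then its continuity equation has a
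unique narrowly continuous weak solution with a given initial law, namely the
pushforward of that law by the flow~\cite[Section~8.1]{AGS}.

Since $J,K$ are Lipschitz and $J*\mu\ge\min J>0$, the field $B[\mu](x)$ is
bounded and Lipschitz in $(x,\mu)$, with $\Was_1$ as the distance on measures.
The solutions of~\eqref{eq:fixed} with $q_0=1$ are thus exactly the curves
$q_t=(\id+Y_t)_\#1$ with
\[
    \dot Y_t=\bigl(B[\rho^\star]-B[(\id+Y_t)_\#1]\bigr)\circ(\id+Y_t),
    \qquad Y_0=0.
\]
This is a globally Lipschitz ODE in $C(\T^d;\R^d)$, so it has a unique global
solution. By uniqueness, any translation that preserves $\rho^\star$ also
preserves $q_t$.

\subsection{A comparison in Wasserstein distance}

\begin{lemma}[Persistence of an oscillation]\label{lem:slow}
Let $a=\epsilon\sin(nx_1)$, with $n\ge1$ an integer and $0<\epsilon\le1$. If
$t\,\omega(n)\le\frac13\min J$, then
\[
    \Was_2(q^a_t,\rho^\star_a)\ge\Was_1(q^a_t,\rho^\star_a)\ge\frac\epsilon{12n},
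    \qquad
    \KL(q^a_t\mid\rho^\star_a)\ge\frac{\epsilon^2}{288\pi^2}.
\]
\end{lemma}

\begin{proof}
Let $\mu$ be $\rho^\star_a$ or one of the laws $q^a_t$. It is invariant under
translations in $x_2,\dots,x_d$ and is $2\pi/n$-periodic in $x_1$, so
$\widehat\mu$ is supported on $\mathbb Zn\mathbf e_1$. Moreover
$\widehat K(0)=0$, and $|\widehat\mu(m)|\le|m|\,\Was_1(\mu,1)$ for $m\ne0$.
Summing the Fourier series of $K*\mu$ gives
\[
    \|B[\mu]\|_\infty\le\Omega\,\Was_1(\mu,1),
    \qquad\Omega:=\omega(n)/\min J.
\]
Put $D(t)=\Was_1(q^a_t,1)$ and $D_\star=\Was_1(\rho^\star_a,1)$. Then
\[
    D(t)\le\|Y_t\|_\infty\le\Omega\int_0^t\bigl(D_\star+D(t')\bigr)\,\dd t'.
\]
Gronwall's lemma gives $D(t)\le(e^{\Omega t}-1)D_\star\le D_\star/2$ when
$\Omega t\le1/3$, and hence $\Was_1(q^a_t,\rho^\star_a)\ge D_\star/2$. Testing
against the $1$-Lipschitz function $\sin(nx_1)/n$, we find
\[
    D_\star\ge
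    \frac{\int\sin(nx_1)\sinh(\epsilon\sin(nx_1))\,\dd x}{n\int e^a\,\dd x}
    \ge\frac\epsilon{2en}\ge\frac\epsilon{6n}.
\]
This proves the first claim.

The first marginals of $q^a_t$ and $\rho^\star_a$ give the same mass to each
period. Leaving their common mass in place and moving the rest within periods
shows that $\Was_1(q^a_t,\rho^\star_a)\le(2\pi/n)\TV(q^a_t,\rho^\star_a)$.
Pinsker's inequality $\KL\ge2\,\TV^2$ gives the second claim.
\end{proof}

\subsection{Proof of Propositions~\ref{prop:gauss} and~\ref{prop:laplace}}

We have $\|\sin(nx_1)\|_{\mathcal C^\beta}\le C_\beta n^\beta$, because
$\min(2,u)\le2u^\alpha$ for $u\ge0$ and $0<\alpha\le1$. With
$\epsilon=\min(1,C/C_\beta)\,n^{-\beta}$, the potential of Lemma~\ref{lem:slow}
therefore belongs to $\mathcal C^\beta_C$. The suprema of $\KL$ and $\Was_2$
are thus at least $cn^{-2\beta}$ and $cn^{-\beta-1}$ whenever
$t\,\omega(n)\le\frac13\min J$.

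For the Gaussian kernel, \eqref{eq:Kgauss} gives
$\omega(n)\le C_\sigma e^{-\sigma^2n^2/4}$, and we take
$n=\lceil A\sqrt{\log t}\rceil$ for $t\ge2$. For the Laplace kernel,
\eqref{eq:Klaplace} gives $\omega(n)\le C_d(\tau n)^{-(d+1)}$, and we take
$n=\lceil A(1+t/\tau^{d+1})^{1/(d+1)}\rceil$ for $t\ge0$. In each case the
condition on $t\,\omega(n)$ holds for a large $A$ independent of $t$, and the
stated bounds follow.\qed

\section{Proofs of the multihead convergence results}\label{app:fast}

\subsection{Proof strategy}

The argument is the same in the two models and has three parts.
\begin{enumerate}[label=(\arabic*)]
\item \textbf{Smoothing.} We estimate $f\mapsto\log P_se^f$ from an explicit
formula (Section~\ref{app:hopf}).
\item \textbf{Reformulation.} Integration in $s$ turns the flow into a damped
transport equation whose forcing is a contraction (Section~\ref{app:eq}).
\item \textbf{Stability.} Characteristics give an inequality for the Picard
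map (Section~\ref{app:stab}), which we apply three times
(Section~\ref{app:end}).
\end{enumerate}

\subsection{Framework}

\paragraph{Semigroups.}
In the heat model, all functions are regarded as periodic functions on $\R^d$,
and $\mm$ as the uniform law on $[0,2\pi)^d$. Every construction below
preserves periodicity. With $Z\sim\gamma$,
\[
    P_sf(x)=\E f(\alpha_sx+\sigma_sZ),
    \qquad
    (\alpha_s,\sigma_s)=
    \begin{cases}
       (1,\sqrt{2s})&\text{(heat)},\\
       (e^{-s},\sqrt{1-e^{-2s}})&\text{(OU)}.
    \end{cases}
\]
In both cases $\alpha_s\le1$, $\sigma_s\le\sqrt{2s}$, and
$\alpha_s/\sigma_s\le s^{-1/2}$. Set $\divm V=\nabla\cdot V$ in the heat model
and $\divm V=\nabla\cdot V-x\cdot V$ in the OU model. Then $L=\divm\nabla$, and
$-\divm$ is the formal adjoint of $\nabla$ in $L^2(\mm)$.

\paragraph{Norms.}
For a continuous function $u$, with derivatives taken in distributions, let
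\[
    [u]_k:=\sum_{1\le|\kappa|\le k}\frac{\|\partial^\kappa u\|_\infty}{\kappa!},
    \qquad
    \|u\|_k:=\|u\|_\infty+[u]_k.
\]
For vector fields we sum over components. The seminorms $[u]_2$ and $[u]_3$ are
equivalent to $\|\nabla u\|_{C^{0,1}}$ and $\|\nabla u\|_{C^{1,1}}$. For
$k\ge1$, Leibniz's rule and the definitions give
\begin{equation}\label{eq:products}
    \|uv\|_k\le\|u\|_k\|v\|_k,
    \qquad
    \|uv\|_k\le\|u\|_{k-1}\|v\|_k+\|u\|_k\|v\|_{k-1},
    \qquad
    \|\nabla u\|_{k-1}\le k[u]_k.
\end{equation}
Each $\|\partial^\kappa u\|_\infty$ is the supremum of
$\int u\,\partial^\kappa\varphi$ over test functions with
$\|\varphi\|_{L^1}\le1$. Hence these seminorms are lower semicontinuous under
locally uniform convergence, and the seminorm of an integral over a parameter
is at most the integral of the seminorms.

From now on $k\in\{2,3\}$ and $[a]_3<\infty$. We write $C_r$ for constants that
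depend only on $d,S,r$ and are nondecreasing in $r$.

\paragraph{Linear contraction.}
With $\theta<1$ as in Remark~\ref{rem:extra},
\begin{equation}\label{eq:linear}
    [P_su]_k\le[u]_k,\qquad[P_Su]_k\le\theta[u]_k.
\end{equation}
Indeed, $\partial^\kappa P_su=\alpha_s^{|\kappa|}P_s\partial^\kappa u$, which
gives the first bound, and also the second in the OU model. On the torus,
$\partial^\kappa u$ has mean zero for $\kappa\ne0$. Thus
$P_S\partial^\kappa u=(p_S-\min p_S)*\partial^\kappa u$, and this kernel is
nonnegative with mass $\theta$.

\subsection{The smoothed log-density}\label{app:hopf}

For a Lipschitz function $f$, define $H_sf:=\log P_se^f$.

\begin{lemma}[Smoothing estimates]\label{lem:hopf}
Let $r>0$ and $[f]_k,[g]_k\le r$. For $0<s\le S$,
\begin{align}
    \|H_sf-H_sg-P_s(f-g)\|_k&\le C_r\,r\,[f-g]_k,\label{eq:H1}\\
    \|\nabla H_sf-\nabla H_sg\|_k&\le C_r\,s^{-1/2}[f-g]_k.\label{eq:H2}
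\end{align}
\end{lemma}

\begin{proof}
Associate with $u$ the centered random function
$u^\circ(x):=u(\alpha_sx+\sigma_sZ)-P_su(x)$. It satisfies $\E u^\circ=0$,
$\|u^\circ\|_\infty\le\sigma_s(|Z|+\sqrt d)[u]_1$, and
$[u^\circ]_k\le2[u]_k$. Therefore
\[
    \|u^\circ\|_k\le b\,[u]_k,\qquad b:=2+\sqrt{2S}\,(|Z|+\sqrt d).
\]
Put $q=f-g$, $u=g+\lambda q$ for $0\le\lambda\le1$, $w=\exp(u^\circ)$, and
$M=\E w$. Factoring $e^{P_su}$ out of $P_se^u$, and integrating by parts in $Z$
for the gradient, we obtain
\begin{equation}\label{eq:formula}
    H_su-P_su=\log M,
    \qquad
    \nabla H_su=\frac{\alpha_s}{\sigma_s}\,\frac{\E[Zw]}M.
\end{equation}
Differentiate in $\lambda$ at fixed $x$. Since $\E q^\circ=0$,
\[
    \partial_\lambda(H_su-P_su)=\frac{\E[(w-1)q^\circ]}M,
    \qquad
    \partial_\lambda\nabla H_su=\frac{\alpha_s}{\sigma_s}
       \left(\frac{\E[Zwq^\circ]}M-\frac{\E[Zw]\,\E[wq^\circ]}{M^2}\right).
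\]
The norm $\|\cdot\|_k$ is submultiplicative, so the exponential series gives
\[
    \|w\|_k\le e^{rb},\qquad\|w-1\|_k\le rb\,e^{rb}.
\]
All exponential moments of $b$ are finite, whence $\|M\|_k\le C_r$. Jensen's
inequality gives $M\ge1$, so $\|1/M\|_k\le C_r$ by the quotient rule. The two
$\lambda$-derivatives thus have $\|\cdot\|_k$ norms at most $C_rr[q]_k$ and
$C_rs^{-1/2}[q]_k$. Integration over $\lambda\in[0,1]$ finishes the proof.
\end{proof}

\subsection{The damped transport equation}\label{app:eq}

For $[f]_2<\infty$, define
\[
    W[f]:=\int_0^S(\nabla H_sf-\nabla H_sa)\,\dd s,
    \qquad
    Gf:=H_Sf-\int_0^S|\nabla H_sf|^2\,\dd s,
    \qquad
    F[f]:=a+Gf-Ga.
\]
Then $W[f]=S\,V_S[f-a]$ and, for any constant $\zeta$,
\begin{equation}\label{eq:trivial}
    W[a]=0,\qquad F[a]=a,\qquad W[f+\zeta]=W[f],\qquad F[f+\zeta]=F[f]+\zeta.
\end{equation}

\begin{lemma}[Velocity and forcing]\label{lem:coeff}
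If $[f]_k,[g]_k\le r$, then $\divm W[f]=F[f]-f$ and
\begin{equation}\label{eq:coeff}
    \|W[f]-W[g]\|_k\le C_r[f-g]_k,
    \qquad
    \bigl[F[f]-F[g]\bigr]_k\le(\theta+C_rr)[f-g]_k.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:hopf}, \eqref{eq:products}, and~\eqref{eq:linear},
\begin{equation}\label{eq:both}
    \|\nabla H_sf-\nabla H_sg\|_{k-1}
    +\sqrt s\,\|\nabla H_sf-\nabla H_sg\|_k\le C_r[f-g]_k.
\end{equation}
As $s^{-1/2}$ is integrable, the bound on $W$ follows. Since $H_s0=0$, the same
two norms of the sum $\nabla H_sf+\nabla H_sg$ add up to at most $C_rr$.
Factoring the difference of squares and using the second inequality
in~\eqref{eq:products}, we get
\[
    \bigl\||\nabla H_sf|^2-|\nabla H_sg|^2\bigr\|_k\le C_r\,r\,s^{-1/2}[f-g]_k.
\]
Also $[H_Sf-H_Sg]_k\le(\theta+C_rr)[f-g]_k$ by~\eqref{eq:linear}
and~\eqref{eq:H1}. This proves the bound on $F$.

The function $P_se^f$ is smooth for $s>0$, solves $\partial_su=Lu$, and tends
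pointwise to $e^f$ as $s\to0$. Hence $LH_sf=\partial_sH_sf-|\nabla H_sf|^2$.
The first two derivatives of $H_sf$ are bounded uniformly in $s$
by~\eqref{eq:both}, so we may differentiate under the integral:
\[
    \divm\int_0^S\nabla H_sf\,\dd s=\int_0^SLH_sf\,\dd s=Gf-f.
\]
Subtracting the same identity for $a$ gives $\divm W[f]=F[f]-f$.
\end{proof}

Call a scalar or vector function $f_t(x)$ on $[0,\infty)\times\R^d$
\emph{admissible} if it is continuous and $[f_t]_2$ is bounded on bounded time
intervals. Its spatial gradient is then continuous in $(t,x)$, being a locally
uniform limit of difference quotients. Moreover $|f_t(x)|\le C_T(1+|x|)$ for
$t\le T$.

If $f$ is admissible, then so are $W[f_t]$ and $F[f_t]$, and $W[f_t]$ is bounded
on bounded time intervals. The bounds follow from~\eqref{eq:coeff} with $g=a$.
Continuity follows by dominated convergence, first in~\eqref{eq:formula} and
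then in $s$.

Every solution in the sense of Definition~\ref{def:sol} has the form
$\rho_{St}=e^{f_t}\mm$ with $f$ admissible and $f_0=0$. Note that time is now
measured in units of $S$.

\begin{lemma}[Equation for the log-density]\label{lem:equiv}
Let $f$ be admissible with $f_0=0$. Then $\rho_{St}=e^{f_t}\mm$ defines a global
solution of~\eqref{eq:multi} if and only if $f$ is $C^1$ in $(t,x)$ and
\begin{equation}\label{eq:damped}
    \partial_tf-W[f]\cdot\nabla f+f=F[f].
\end{equation}
\end{lemma}

\begin{proof}
After an integration by parts, \eqref{eq:weak} is equivalent to
\[
    e^{f_t}=1+\int_0^t\divm\bigl(e^{f_\tau}W[f_\tau]\bigr)\,\dd\tau.
\]
The integrand is continuous, and equals $e^f(W[f]\cdot\nabla f+F[f]-f)$ by
Lemma~\ref{lem:coeff}. So~\eqref{eq:weak} holds exactly when $f$ is a $C^1$
solution of~\eqref{eq:damped}.

The other requirements of Definition~\ref{def:sol} are then automatic. The
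bound $e^{f_t}\le e^{C_T(1+|x|)}$ is $\mm$-integrable and gives narrow
continuity. To see that the mass is $1$, take $\varphi=1$ in~\eqref{eq:weak} on
the torus. On $\R^d$, take $\varphi=\chi(\cdot/R)$ with $\chi\in C^\infty_c$ and
$\chi(0)=1$, and let $R\to\infty$; the right-hand side is $O(1/R)$ because the
velocity is bounded.
\end{proof}

\subsection{The stability inequality}\label{app:stab}

We first recall the standard estimate for linear transport.

\begin{lemma}[Linear transport]\label{lem:transport}
Let the vector field $W$ and the function $F$ be admissible, with $W$ bounded on
bounded time intervals, and let $[g_0]_2<\infty$. Then
$\partial_tg-W\cdot\nabla g+g=F$ has a unique $C^1$ solution starting from
$g_0$, and it is admissible. There is $A=A(d)$ such that, if
$A[W_\tau]_k\le\delta$ for $0\le\tau\le t$, then
\begin{equation}\label{eq:transport}
    [g_t]_k\le e^{-(1-\delta)t}[g_0]_k
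       +\int_0^te^{-(1-\delta)(t-\tau)}[F_\tau]_k\,\dd\tau.
\end{equation}
\end{lemma}

\begin{proof}
Let $X_{t,\tau}(x)$ be the position at time $\tau$ of the trajectory of $-W$
that passes through $x$ at time $t$. Since $W$ and $\nabla W$ are continuous and
bounded on bounded time intervals, $X$ is globally defined and $C^1$.
Integration along trajectories shows that the unique $C^1$ solution is
\[
    g_t=e^{-t}g_0\circ X_{t,0}
       +\int_0^te^{-(t-\tau)}F_\tau\circ X_{t,\tau}\,\dd\tau.
\]
It remains to show that $[u\circ X_{t,\tau}]_k\le e^{\delta(t-\tau)}[u]_k$ when
$[u]_k<\infty$. Mollification in $x$ does not increase $[u]_k$ or $[W_\tau]_k$,
and the mollified compositions converge uniformly. By lower semicontinuity, we
may thus assume that $u$ and $W$ have bounded continuous spatial derivatives of
every positive order.

The function $v_t=u\circ X_{t,\tau}$ solves $\partial_tv=W\cdot\nabla v$ with
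$v_\tau=u$. For $1\le|\kappa|\le k$, Leibniz's rule gives
\[
    |(\partial_t-W\cdot\nabla)\partial^\kappa v|
    =\Bigl|\sum_{0\ne\nu\le\kappa}\binom\kappa\nu
       \partial^\nu W\cdot\nabla\partial^{\kappa-\nu}v\Bigr|
    \le C_d[W_t]_k[v_t]_k.
\]
Integrate along trajectories and sum over $\kappa$. For a suitable $A$, this
yields $[v_t]_k\le[u]_k+\delta\int_\tau^t[v_{t'}]_k\,\dd t'$, and Gronwall's
lemma concludes. The case $k=2$ shows that $g$ is admissible.
\end{proof}

For admissible $f$, define the \emph{Picard map} $g=\Gamma f$ by
\[
    \partial_tg-W[f]\cdot\nabla g+g=F[f],\qquad g_0=f_0.
\]
Its fixed points are the admissible $C^1$ solutions of~\eqref{eq:damped}.
By~\eqref{eq:trivial}, the constant curve $a$ is one of them.

\begin{proposition}[Stability of the Picard map]\label{prop:stab}
For every $r>0$ there is $\delta=C_rr$ with the following properties. Let
$[a]_3\le r$, let $f,\tilde f$ be admissible, and put $g=\Gamma f$ and
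$\tilde g=\Gamma\tilde f$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\delta<1$, $f_0=0$, and $[f_t]_3\le r$ for all $t$, then for all $t$,
\[
    (1-\delta)[g_t]_3\le[a]_3+(\theta+\delta)(r+[a]_3).
\]
\item If $[f_t]_2$, $[\tilde f_t]_2$, and $[\tilde g_t]_3$ are at most $r$ on
$[0,T]$, then on this interval
\begin{equation}\label{eq:stab}
    [g_t-\tilde g_t]_2\le e^{-(1-\delta)t}[f_0-\tilde f_0]_2
    +(\theta+\delta)\int_0^te^{-(1-\delta)(t-\tau)}[f_\tau-\tilde f_\tau]_2\,\dd\tau.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Take $k=3$ in (i) and $k=2$ in (ii). Since $W[a]=0$, Lemma~\ref{lem:coeff} gives
$A[W[f_t]]_k\le C_rr$, so we may use~\eqref{eq:transport} with velocity $W[f]$.

For (i), apply~\eqref{eq:transport} to $g$. Since $F[a]=a$,
Lemma~\ref{lem:coeff} bounds the source by
$[F[f_t]]_3\le[a]_3+(\theta+C_rr)(r+[a]_3)$.

For (ii), apply~\eqref{eq:transport} to $v=g-\tilde g$, which solves
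\[
    \partial_tv-W[f]\cdot\nabla v+v
    =F[f]-F[\tilde f]+(W[f]-W[\tilde f])\cdot\nabla\tilde g.
\]
By~\eqref{eq:coeff} and $\|\nabla\tilde g_t\|_2\le3r$, the right-hand side has
seminorm $[\,\cdot\,]_2$ at most $(\theta+C_rr)[f_t-\tilde f_t]_2$. Finally, let
$\delta$ be the largest of the quantities $C_rr$ used above.
\end{proof}

When $f$ and $\tilde f$ in (ii) are both fixed points, Gronwall's lemma applied
to $e^{(1-\delta)t}[f_t-\tilde f_t]_2$ turns~\eqref{eq:stab} into
\begin{equation}\label{eq:gronwall}
    [f_t-\tilde f_t]_2\le e^{-(1-\theta-2\delta)t}[f_0-\tilde f_0]_2,
    \qquad0\le t\le T.
\end{equation}
Here $r$ need not be small, and only $\tilde f$ needs a third derivative.

\subsection{Completion of the convergence theorems}\label{app:end}

Fix $r\in(0,1]$ so small that $\delta=C_rr\le(1-\theta)/4$. Choose
$\varepsilon$ so that $\|\nabla a\|_{C^{1,1}}\le\varepsilon$ implies
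$[a]_3\le(1-\theta)r/4$. Both numbers depend only on $d$ and $S$.

\paragraph{Step 1: existence.}
Let $\mathcal B$ be the set of admissible $f$ such that $f_0=0$ and, for all
$t\ge0$, $f_t(0)=0$ and $[f_t]_3\le r$. Equip it with the distance
$\sup_t[f_t-\tilde f_t]_2$. Since
$|f_t(x)-\tilde f_t(x)|\le|x|\,[f_t-\tilde f_t]_2$, Cauchy sequences converge
locally uniformly, and $\mathcal B$ is complete by lower semicontinuity.

For $f\in\mathcal B$ and $g=\Gamma f$, Proposition~\ref{prop:stab}(i) gives
\[
    (1-\delta)[g_t]_3\le(\theta+\delta)r+2[a]_3\le(1-\delta)r.
\]
Thus $f\mapsto(g_t-g_t(0))_{t\ge0}$ maps $\mathcal B$ into itself.
By~\eqref{eq:stab}, it is a contraction with ratio at most
$(\theta+\delta)/(1-\delta)<1$.

Let $\bar f$ be its fixed point, so that $g=\Gamma\bar f=\bar f+\zeta(t)$ with
$\zeta(t)=g_t(0)$. Set $f_t:=g_t+\int_0^t\zeta$. By~\eqref{eq:trivial},
\[
    \partial_tf-W[f]\cdot\nabla f+f=F[\bar f]+\zeta(t)+\int_0^t\zeta=F[f].
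\]
Hence $f$ solves~\eqref{eq:damped}, with $f_0=0$ and $[f_t]_3\le r$ for all $t$.
By Lemma~\ref{lem:equiv}, $\rho_{St}=e^{f_t}\mm$ is a global solution
of~\eqref{eq:multi}.

\paragraph{Step 2: decay of the score.}
Apply~\eqref{eq:gronwall} to $f$ and the stationary solution $\tilde f=a$:
\[
    [f_t-a]_2\le e^{-(1-\theta)t/2}[a]_2.
\]
Since $h_{St}=f_t-a$, this is~\eqref{eq:score} with $c=(1-\theta)/(2S)$.

\paragraph{Step 3: uniqueness.}
By Lemma~\ref{lem:equiv}, any other solution corresponds to a fixed point $f'$
of $\Gamma$ with $f'_0=0$. Given $T$, choose $r'\ge r$ with $[f'_t]_2\le r'$ on
$[0,T]$. Apply~\eqref{eq:gronwall} with radius $r'$ to the pair $(f',f)$, the
solution of Step~1 playing the role of $\tilde f$. It gives $[f'_t-f_t]_2=0$ on
$[0,T]$. So $f'_t-f_t$ is constant in $x$, and this constant is zero because
both measures have mass $1$.

\paragraph{Step 4: decay of the entropy.}
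Write $h=h_t$, and add the nonnegative quantity $\KL(\rho^\star\mid\rho_t)$ to
the entropy. Using $\int e^h\,\dd\rho^\star=1$ and the elementary inequality
$(u-v)(e^u-e^v)\le\frac12(u-v)^2(e^u+e^v)$, we obtain
\begin{align*}
    \KL(\rho_t\mid\rho^\star)
    &\le\int h\,(e^h-1)\,\dd\rho^\star
     =\frac12\iint\bigl(h(x)-h(y)\bigr)\bigl(e^{h(x)}-e^{h(y)}\bigr)
        \,\dd\rho^\star(x)\,\dd\rho^\star(y)\\
    &\le\frac12\,[h]_1^2\iint|x-y|^2\,\dd\rho_t(x)\,\dd\rho^\star(y).
\end{align*}
The log-densities of $\rho_t$ and $\rho^\star$ with respect to $\mm$ are
$1$-Lipschitz, so both densities are at most
$e^{|x|}/\int e^{-|y|}\,\dd\mm(y)$. The last double integral is therefore
bounded by a constant depending only on $d$, and~\eqref{eq:kl} follows
from~\eqref{eq:score}. Theorems~\ref{thm:torus} and~\ref{thm:ou} are
proved.\qed

\end{document}
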